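\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\let\hat\widehat

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1]{\par\medskip\noindent{\bf Proof for #1.}}{\hfill$\Box$\par\medskip}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Minimax Estimation of Persistence Intensities from a Subsample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence intensity of a point cloud records how many topological features the cloud has at each scale. Subsampling can destroy most of these features. How well can they be counted from the points that remain? We observe a random fraction $p\le 1/2$ of a large unknown cloud of at most $m$ points in $\R^d$, $d\ge3$, and estimate its mod $2$ persistence diagram in a transport norm, on a fixed window away from the diagonal. Let $u=p\log m\ge 2$. For clouds recorded to a fixed, sufficiently fine precision, the minimax error per point has order $1/u$ for components and for voids. In every intermediate degree it has order $u^{-1/d}$, up to a factor $\log^4u$. The precision assumption is not needed for components, or for loops in $\R^3$. Up to powers of $\log u$, the same rates hold for predicting the intensity of $m$ independent observations from $n=pm$ of them, when $m/\log m\lesssim n\lesssim m/\log\log m$.
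\end{abstract}

\section{Introduction}

Persistent homology describes a point cloud by the components, loops and voids that appear and disappear as balls grow around its points. The radii of birth and death form the persistence diagram. Chen, Wang, Rinaldo and Wasserman \cite{chen}, following \cite{eik}, treat the diagram as a random measure and study its mean, the persistence intensity. They use it to compare and cluster datasets. Existence, estimation and testing have since been studied in \cite{cd,dl,wkr,hkk}.

In that line of work one observes diagrams of the same kind as those being averaged. But the intensity depends strongly on the number of points, and often we hold only part of a cloud. This leads to the following question: what does a sparse cloud tell us about the diagram of the dense cloud it came from? Most features of the dense cloud may be absent from the sparse one, since deleting a single point can break a loop.

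One approach is to average the diagrams of subsamples \cite{sub,cao}. Its guarantees rest on the Hausdorff distance between the subsample and the cloud. They say nothing about features smaller than the gaps in the subsample.

A second approach explores the neighborhoods of a few random points. This estimates component counts \cite{crt} and Betti numbers \cite{elek}, but it needs access to the full cloud.

The closest work concerns unseen species. Building on Good and Toulmin \cite{gt}, it is known that the number of distinct items among $m$ can be estimated from about $m/\log m$ observations \cite{vv,osw,pw}. Klusowski and Wu \cite{kw} estimate the number of components of a chordal graph from a vertex sample. They also show that, in general graphs on $m$ vertices, high degrees force an error of order $m$ and long induced cycles force an error of order $m/\log m$. The graphs built from point clouds can have both.

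Here we find the minimax rates for persistence diagrams. Each of at most $m$ points in $\R^d$, $d\ge 3$, is observed with probability $p\le1/2$. We use mod $2$ coefficients and a fixed window of the diagram. For clouds with coordinates rounded to a fixed fine precision, large $m$, and $u=p\log m\ge2$, Theorem~\ref{thm::main} gives the following errors per point.
\begin{center}
\begin{tabular}{ll}
\hline
Homological degree & Minimax error\\
\hline
$0$ (components) and $d-1$ (voids) & of order $u^{-1}$\\
$1,\ldots,d-2$ & between $c\,u^{-1/d}/\log^4u$ and $C\,u^{-1/d}$\\
\hline
\end{tabular}
\end{center}
No density, manifold or separation condition is imposed. Theorem~\ref{thm::all} removes the rounding assumption for components and for loops in $\R^3$. Theorem~\ref{thm::iid} treats samples from an unknown distribution.

The two rates have different causes. A component or a void that involves many points is still only one feature, so large ones can be ignored. In the intermediate degrees, the number of features is the rank of a linking matrix. We show that a region of side about $L$ can hide about $L^{d-1}$ features from an observer who sees a fixed fraction of its points.

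\section{The Intensity of a Subsampled Cloud}

A cloud $\cX$ is a finite multiset in $\R^d$, and $|\cX|$ counts its points with multiplicity. For a set or cloud $V$, let $V^r=\{x:\mathrm{dist}(x,V)\le r\}$. Fix a degree $k\in\{0,\ldots,d-1\}$ and take homology with coefficients in $\Z/2$. The filtration $(\cX^r)_{r\ge0}$ has bars $[r_i,s_i)$, and we write its diagram as the measure
$$
\Phi_\cX=\sum_i\delta_{(r_i,s_i)}.
$$
The largest scale of interest is taken as the unit of length. All bars are therefore cut off at $1$.

Fix $\eta\in(0,1/4)$ and define the window $\Omega=\{(r,s):r\ge0,\ r+\eta<s<1\}$. A \emph{test function} is a function on $\{0\le r\le s\le1\}$ that is $1$-Lipschitz in the maximum norm and vanishes outside $\Omega$. For a signed measure $\mu$, put
$$
\|\mu\|=\sup\Big\{\Big|\int\varphi\,d\mu\Big|:\varphi\text{ is a test function}\Big\}.
$$
This is the dual form of the $1$-Wasserstein distance, restricted to the window. We write $\|\mu\|_1$ for the total variation norm.

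We observe a subsample $\cY$ that keeps each point of $\cX$ independently with a known probability $p$. The minimax error per point is
$$
R_k(m,p)=\inf_{\hat\Phi}\ \sup_{|\cX|\le m}\ \frac1m\,\E\|\hat\Phi(\cY)-\Phi_\cX\|.
$$
Estimators are signed measures and may be randomized. We write $R_k^\delta(m,p)$ when the supremum is restricted to clouds in $\delta\Z^d$. Throughout, $u=p\log m$.

Our estimators are built from statistics of the form
$$
H(\cZ)=\sum_{U\subset\R^d}h(U,\cZ\cap U).
$$
We call $H$ \emph{$(K,B)$-local} if $h(U,\cC)=0$ unless $1\le|\cC|\le K$, and
\begin{equation}
\sum_{U\ni v}|h(U,\cZ\cap U)|\le B
\label{eq::local}
\end{equation}
for every cloud $\cZ$ and point $v$. When working on $\delta\Z^d$, we require this only for $\cZ$ and $v$ in the lattice.

Let $F_\cZ(x)$ be the mean of $H$ over a subsample of $\cZ$ with probability $x$. This is a polynomial in $x$. From the data we compute $F_\cY(x)=\sum_ia_ix^i$ and set
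\begin{equation}
\hat H=\sum_i a_i\,p^{-i}\ \P\big({\sf Poisson}(u/4)>K+i\big).
\label{eq::est}
\end{equation}
Without the last factor, \eqref{eq::est} is unbiased but can have an enormous variance. The factor is the Poisson smoothing of Orlitsky, Suresh and Wu \cite{osw}, shifted by $K$.

\begin{lemma}
Let $H$ be $(K,B)$-local, $p\le1/2$, $K\le u/64$ and $|\cX|\le m$. Then
$$
\E|\hat H-H(\cX)|\le3Bm\,e^{-u/25}.
$$
\label{lem::extra}
\end{lemma}
Thus the subsample lets us count any structure of the full cloud that involves up to about $p\log m$ points.

\section{Statistical Analysis}

From now on $d\ge3$. We use the following assumption where it is stated.
\begin{enumerate}
\item[(A)] The cloud lies in $\delta\Z^d$, where $0<\delta\le1$. Multiplicities are arbitrary.
\end{enumerate}
Positive constants $c,C,m_0$ depend only on $d$ and $\eta$. Under (A) they may also depend on $\delta$, except in Lemma~\ref{lem::cut}, where this dependence is shown.

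The first lemma bounds the cost of cutting a cloud into pieces. A \emph{box} is closed and parallel to the axes, with positive integer side lengths. A \emph{wall} is a box of dimension $d-1$. For a box $Q$, let $|Q|$ be its volume in its own dimension, let $N_Q=|\cX\cap Q^1|$, and let $\Phi_Q$ be the diagram of $(\cX^r\cap Q)_r$. Note that $\Phi_Q$ depends only on $\cX\cap Q^1$.

\begin{lemma}
(i) For $\epsilon\in(0,1]$, the diagram $\Phi_Q$ has at most $C\epsilon^{-\dim Q}\min(N_Q,|Q|)$ bars longer than $\epsilon$. In particular, $\Phi_\cX(\Omega)\le C|\cX|$.

(ii) Let a wall $\Gamma$ split a $d$-dimensional box $Q$ into boxes $Q_1$ and $Q_2$. If $d=3$ or (A) holds, then
$$
\|\Phi_Q-\Phi_{Q_1}-\Phi_{Q_2}\|\le C_*\min\Big(N_\Gamma,\sqrt{N_\Gamma|\Gamma|}\Big).
$$
We may take $C_*=C$ when $d=3$, and $C_*=C\delta^{-d^2}$ under (A).
\label{lem::cut}
\end{lemma}

The next three lemmas give the lower bounds. A \emph{switch} is a set of at most $C_0$ sites in $\R^d$, together with two subsets called its states $0$ and $1$. Different switches use different sites. A configuration assigns a multiplicity to each site. It is \emph{clean} if every switch is in one of its states, with each occupied site used once. Let $T$ be the linear map that sends the law of a configuration to the law of its subsample.

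\begin{lemma}
Given $\ell$ switches and $p\le1/2$, there are laws $\nu_0,\nu_1$ on configurations with the following properties. Under $\nu_x$, with probability at least $1-2^{-\ell}$, the configuration is clean and its states sum to $x$ mod $2$. The expected number of points is at most $C\ell$. Finally,
$$
\|T\nu_0-T\nu_1\|_1\le2e^{-c\ell/p}.
$$
Here $c$ and $C$ depend only on $C_0$.
\label{lem::parity}
\end{lemma}
Clean configurations alone would give a bound like $(C_0p)^\ell$. The much smaller bound above comes from adding rare configurations with high multiplicities.

\begin{lemma}
Let $j\ge2$, $q=2^j$ and $L=\lceil(2qj)^{1/(d-1)}\rceil$. There are a rectangular set $\Lambda\subset\Z^d$ with $|\Lambda|\le CL^dj^3$, a matrix $A$ over $\Z/2$ indexed by $\Lambda\times\Lambda$, an integer $g_0$, and laws $\pi_0,\pi_1$ on $(\Z/2)^{qj^2}$ such that:
\begin{enumerate}
\item[(a)] $A_{ab}=0$ unless $\|a-b\|_\infty\le1$. The entries are constants, apart from variables $x_{il}$ with $i\le qj^2$ and $l\le L$. Each variable occurs once, and each column has at most one.
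\item[(b)] Any $q/4$ coordinates have the same joint law under $\pi_0$ and $\pi_1$.
\item[(c)] If the vector of sums $x_i=\sum_lx_{il}$ lies in the support of $\pi_\theta$, then $\rank A=g_0+\theta qj/4$.
\end{enumerate}
\label{lem::rank}
\end{lemma}

To turn these objects into clouds, let $\beta^{r,s}$ be the rank of the map $\tilde H_k(\cZ^r)\to\tilde H_k(\cZ^s)$ in reduced homology. Given $\varrho\in(0,1/200]$, we say that $\cZ$ \emph{displays} the number $g$ if
$$
\beta^{r,s}=g\quad\text{for all } r\in[\varrho,4\varrho],\ s\in[1/4,1/2),\qquad\text{and}\qquad\beta^{4\varrho,5/8}=0.
$$
An \emph{arrangement} consists of switches and of further sites that are always occupied.

\begin{lemma}
There are $\varrho$ and $C_0$, depending only on $d$ and $k$, for which the following hold.

(i) Let $k\in\{0,d-1\}$. For each $\ell$ there is an arrangement with $\ell$ switches and at most $C\ell$ sites. Its clean configurations display a fixed number $g$ if the states have even sum, and $g-1$ otherwise.

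(ii) Let $1\le k\le d-2$, and let $A$ satisfy Lemma~\ref{lem::rank}(a). There is an arrangement with one switch per variable and at most $C|\Lambda|$ sites whose clean configurations display $\rank A$.
\label{lem::geom}
\end{lemma}

We now state the main result.

\begin{theorem}
Let $d\ge3$ and $0<\delta\le\delta_0(d)$. Assume $m\ge m_0$, $p\le1/2$ and $u=p\log m\ge2$. Then
\begin{align*}
\frac cu&\le R_k^\delta(m,p)\le\frac Cu&&\text{for }k\in\{0,d-1\},\\
\frac{c}{u^{1/d}\log^4u}&\le R_k^\delta(m,p)\le\frac{C}{u^{1/d}}&&\text{for }1\le k\le d-2.
\end{align*}
\label{thm::main}
\end{theorem}
Theorem~\ref{thm::main} can be read in terms of the expected sample size $n=pm$, as long as $n\le m/2$. A small error $\epsilon$ per point needs
$$
n\asymp\frac{m}{\epsilon\log m}
$$
for components and voids. In the other degrees it needs $m/(\epsilon^d\log m)$, up to a power of $\log(1/\epsilon)$. By comparison, counting distinct points needs only $m\log(1/\epsilon)/\log m$; see \cite{kw}.

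\begin{theorem}
Assume $d\ge3$, $m\ge m_0$, $p\le1/2$ and $u\ge2$, with no restriction on the cloud. Then $c/u\le R_0(m,p)\le C/u$. When $d=3$,
$$
\frac{c}{u^{1/3}\log^4u}\le R_1(m,p)\le\frac{C}{u^{1/3}}.
$$
In the remaining cases the lower bounds of Theorem~\ref{thm::main} hold for $R_k$, and $R_k(m,p)\le Cu^{-1/(d^3+d)}$.
\label{thm::all}
\end{theorem}

\section{Applications to Intensity Functions}

\subsection{Predicting the Intensity of a Larger Sample}

Let $\cX$ consist of $m$ independent draws from $P$, and let $\kappa_{P,m}=\E\Phi_\cX$. This is the intensity measure of \cite{chen} before weighting. It is pointed out there that a single diagram does not give a consistent estimate of its own intensity function. With our per-point loss, a vanishing fraction of the underlying points is already enough. Define
$$
\bar R^\delta_k(m,n)=\inf_{\hat\kappa}\ \sup_P\ \frac1m\,\E\|\hat\kappa-\kappa_{P,m}\|,
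$$
where $\hat\kappa$ uses $n$ independent draws and $P$ is any distribution on $\delta\Z^d$. Let $\alpha_k=1$ for $k\in\{0,d-1\}$ and $\alpha_k=1/d$ otherwise.

\begin{theorem}
Let $d\ge3$, $\delta\le\delta_0(d)$, $m\ge m_0$, $n\le m$ and $u=(n/m)\log m\ge2$. Then $\bar R_k^\delta(m,n)\le Cu^{-\alpha_k}$. If also $n\le cm/\log\log m$, then
$$
\bar R_k^\delta(m,n)\ge c\,u^{-\alpha_k}/\log^6u.
$$
For $k=0$, and for $(d,k)=(3,1)$, both bounds also hold when $P$ ranges over all distributions on $\R^d$.
\label{thm::iid}
\end{theorem}

\subsection{Clustering and Two Sample Tests}

The procedures in \cite{chen} use $L_1$ distances between smoothed intensities $K_\tau*(w\Phi)$. Take $K_\tau$ to be a Gaussian kernel with bandwidth $\tau$. Take the weight $w$ to be a test function, such as a multiple of the lifetime tapered to zero outside $\Omega$. If $|\psi|\le1$, then $w\cdot(K_\tau*\psi)$ has Lipschitz constant at most $C(1+1/\tau)$. By duality,
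$$
\int\big|K_\tau*(w\hat\Phi)-K_\tau*(w\Phi_\cX)\big|\le C(1+1/\tau)\,\|\hat\Phi-\Phi_\cX\|.
$$
So all our upper bounds apply to this loss. The lower bounds are proved only for $\|\cdot\|$.

Suppose that several clouds satisfying (A), each with at most $m$ points, are observed at different known fractions in $[p,1/2]$. Then each entry of the matrix of $L_1$ distances between the \emph{full} clouds is estimated with mean error at most $C(1+1/\tau)mu^{-\alpha_k}$. This matrix is the input to multidimensional scaling and spectral clustering.

Similarly, we can test $\Phi_{\cX_1}=\Phi_{\cX_2}$ against $\|\Phi_{\cX_1}-\Phi_{\cX_2}\|\ge\epsilon m$ by rejecting when $\|\hat\Phi_1-\hat\Phi_2\|>\epsilon m/2$. By Markov's inequality, both error probabilities are at most $Cu^{-\alpha_k}/\epsilon$.

\section{Conclusion}

We have determined how well a subsample reveals the persistence diagram of the full cloud, for rounded data in dimension at least three. The answer depends on $m$ and $p$ through $p\log m$. Its exponent is $1$ for components and voids and $1/d$ in between.

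Several questions remain. There is a factor $\log^4u$ between our bounds in the intermediate degrees. We do not determine the rates in the plane. For unrounded clouds our exponents match only for components and for loops in $\R^3$. Finally, the results concern information only: we have not optimized the constants or the running time of \eqref{eq::est}.

\appendix
\section{Proofs}

\begin{proof}{Lemma~\ref{lem::extra}}
Treating repeated points as distinct, we have
$$
F_\cZ(x)=\sum_U\ \sum_{\cC\subset\cZ\cap U}h(U,\cC)\,x^{|\cC|}(1-x)^{|\cZ\cap U|-|\cC|}.
$$
Let $x$ be complex with $|1-x|<1$. Put $a=1-|1-x|$ and $D(x)=|x|/a\ge1$. The modulus of each term is at most $D(x)^K$ times the same term with $|h|$ in place of $h$ and $a$ in place of $x$. Apply \eqref{eq::local} to a subsample of $\cZ$ with probability $a$. It shows that the terms with $U\ni v$ have total modulus at most $BD(x)^K$. Every nonzero term has $U$ containing a point of $\cZ$, and adding a point $v$ changes only the terms with $U\ni v$. Hence
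\begin{equation}
|F_\cZ(x)|\le B|\cZ|D(x)^K,\qquad|F_{\cZ+v}(x)-F_\cZ(x)|\le2BD(x)^K.
\label{eq::F}
\end{equation}
If $x=1/\zeta$ with $\re\zeta>1/2$, then $a\ge(1-|1-x|^2)/2=|x|^2(\re\zeta-1/2)$. So
\begin{equation}
D(1/\zeta)\le\frac{|\zeta|}{\re\zeta-1/2}.
\label{eq::D}
\end{equation}

Let $t=1/p\ge2$ and $\lambda=u/4$. Expand $1/(\zeta-1)$ in powers of $1/\zeta$, and use $\frac1{2\pi i}\int_{\re\zeta=t}e^{\lambda\zeta}\zeta^{-l-1}d\zeta=\lambda^l/l!$ for $l\ge1$. This gives
$$
\hat H=\frac1{2\pi i}\int_{\re\zeta=t}F_\cY(t/\zeta)\,\frac{e^{\lambda(\zeta-1)}}{\zeta^{K+1}(\zeta-1)}\,d\zeta.
$$

For the bias, note that $\E F_\cY(x)=F_\cX(px)$ on $[0,1]$, and hence for all complex $x$. So $\E\hat H$ is the same integral with $F_\cX(1/\zeta)$ in place of $F_\cY(t/\zeta)$. In the strip $3/4\le\re\zeta\le t$ we have $|F_\cX(1/\zeta)|\le Bm(4|\zeta|)^K$, so the integrand decays like $|\zeta|^{-2}$. Move the line to $\re\zeta=3/4$. The residue at $1$ is $F_\cX(1)=H(\cX)$. Therefore
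$$
|\E\hat H-H(\cX)|\le\frac{Bm4^Ke^{-\lambda/4}}{2\pi}\int_{\re\zeta=3/4}\frac{|d\zeta|}{|\zeta||\zeta-1|}\le2Bm4^Ke^{-u/16}\le2Bme^{-u/25}.
$$

For the variance, \eqref{eq::D} gives $D(t/\zeta)\le2p|\zeta|\le|\zeta|$ on $\re\zeta=t$. By \eqref{eq::F} and the Efron--Stein inequality, $F_\cY(t/\zeta)$ has standard deviation at most $B\sqrt m|\zeta|^K$. By Minkowski's inequality, the standard deviation of $\hat H$ is at most
$$
\frac{B\sqrt m\,e^{\lambda t}}{2(t-1)}\le Bm^{3/4}\le Bme^{-u/2}.
$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}{Lemma~\ref{lem::cut}}
(i) This is the counting argument of \cite{cehm}. Divide $Q$ into cubes of side $1/\lceil3\sqrt d/\epsilon\rceil$. Let $J_r$ be the union of the closed faces of these cubes that lie in $\cX^r$. Then $J_r\subset\cX^r\cap Q\subset J_{r+\epsilon/3}$. By stability \cite{ceh,bl}, every bar longer than $\epsilon$ is matched with its own bar of $(J_r)$, born before time $1$. Each bar of $(J_r)$ is born at a different face. At most $C\epsilon^{-\dim Q}\min(N_Q,|Q|)$ faces lie in $\cX^1$. For the last claim, take $Q\supset\cX^1$.

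(ii) Let $f:M\to M'$ be a morphism of persistence modules on $[0,1)$ with finitely many bars. We first show that
\begin{equation}
\|\Phi_M-\Phi_{M'}\|\le\int_0^1(\dim\ker f_r+\dim\mathrm{coker}\,f_r)\,dr;
\label{eq::morph}
\end{equation}
see also \cite{bss}. If $f$ is injective, the induced matching of \cite{bl} sends the bars of $M$ injectively to bars of $M'$ that contain them and have the same death. The added lengths, together with the lengths of the unmatched bars, sum to $\int\dim\mathrm{coker}\,f_r\,dr$. This sum bounds the change in the integral of any test function. If $f$ is surjective, the dual statement of \cite{bl} applies, with equal births. Factoring $f$ through its image proves \eqref{eq::morph}.

Apply this to $H_k(\cX^r\cap Q_1)\oplus H_k(\cX^r\cap Q_2)\to H_k(\cX^r\cap Q)$. By the Mayer--Vietoris sequence, the norm in (ii) is at most
$$
I=\int_0^1\big(\dim H_k(\cX^r\cap\Gamma)+\dim H_{k-1}(\cX^r\cap\Gamma)\big)\,dr.
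$$

Under (A), at most $\min(N_\Gamma,C\delta^{-d}|\Gamma|)$ distinct points lie in $\Gamma^1$. Each has at most $C\delta^{-d}$ others within distance $2$. So the nerve of the balls intersected with $\Gamma$ has at most $C\delta^{-d^2}\min(N_\Gamma,|\Gamma|)$ simplices of dimension below $d$. This bounds $I$.

Now let $d=3$, so that $\Gamma$ is a rectangle. For points in general position, intersect each ball with $\Gamma$ and with its Voronoi cell. By the nerve theorem, $(\cX^r\cap\Gamma)_{r<1}$ has the persistence of a filtered planar complex with at most $N_\Gamma$ vertices. It therefore has at most $6N_\Gamma$ bars. By perturbation and stability this holds for every cloud. Since $I$ is a sum of bar lengths, part (i) gives
$$
I\le C\int_0^1\min(N_\Gamma,|\Gamma|\epsilon^{-2})\,d\epsilon\le C\min\Big(N_\Gamma,\sqrt{N_\Gamma|\Gamma|}\Big).
$$
\end{proof}

\begin{proof}{Lemma~\ref{lem::parity}}
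The one-site construction follows the complex-analytic method of \cite{pw}. The truncation of the product is modeled on Sherstov's argument for direct products \cite{sherstov}.

\emph{One site.} We identify a signed measure on $\{0,1,\ldots\}$ with its generating function. Fix $\epsilon>0$. We claim that there is a measure $\sigma$, not depending on $p$, with total mass zero and finite first absolute moment, such that
\begin{equation}
\|\sigma-(\delta_1-\delta_0)\|_1\le\epsilon,\qquad\|T\sigma\|_1\le C_\epsilon e^{-c_\epsilon/p}.
\label{eq::site}
\end{equation}
Let $V(w)=(1+w+\cdots+w^{N-1})/N$ and $G_0(w)=(w-1)(1-V(w))^3$. Since $\|V\|_1=1$ and $\|(w-1)V\|_1=2/N$, we have $\|G_0-(w-1)\|_1\le14/N$. Fix $N\ge28/\epsilon$ and, for $0<a\le1$, put
$$
G_a(w)=G_0(w)\exp\Big(-\frac a{1-w}\Big).
$$
The polynomial $G_0$ is divisible by $(1-w)^4$, and the exponential has modulus at most $1$ in the unit disc. So $G_a$, $G_a'$ and $G_a''$ are bounded there, uniformly in $a$. By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients of $G_a$ have a finite first absolute moment. They sum to $G_a(1)=0$.

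The same two facts give $\|f\|_1\le|f(0)|+2\|f'\|_{H^2}$ for any power series $f$. By dominated convergence on the circle, $\|G_a-G_0\|_1\to0$ as $a\to0$. Choose $a$ so that this is at most $\epsilon/2$, and let $\sigma=G_a$.

The measure $T\sigma$ has generating function $G_a(1-p+pz)$. For $|z|<1$ and $w=1-p+pz$ we have $\re\frac1{1-w}\ge\frac1{2p}$. So this function and its derivative are bounded by $C_\epsilon e^{-a/(2p)}$. This proves \eqref{eq::site}.

\emph{Many switches.} Let $\omega_i$ be the point mass at state $0$ of switch $i$ minus the point mass at state $1$. Changing one site at a time writes $\omega_i$ as a sum of at most $C_0$ terms. Each is $\pm(\delta_1-\delta_0)$ at one site times a point mass at the others. Apply \eqref{eq::site} with $\epsilon=1/(12C_0)$. We get $\omega_i=\sigma_i+\rho_i$, where both parts have mass zero and bounded first absolute moment, and
$$
\|\rho_i\|_1\le1/12,\qquad\|\sigma_i\|_1\le3,\qquad\|T\sigma_i\|_1\le\gamma:=Ce^{-c/p}.
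$$
Let $\mu_x$ be uniform on the clean configurations with sum $x$. Then
$$
\mu_0-\mu_1=2^{1-\ell}\bigotimes_i\omega_i=2^{1-\ell}\sum_{J\subset\{1,\ldots,\ell\}}\ \bigotimes_{i\in J}\rho_i\otimes\bigotimes_{i\notin J}\sigma_i.
$$
Let $\xi$ be the part of the right side with $|J|>\ell/2$. Each product in it has norm at most $(3/12)^{\ell/2}=2^{-\ell}$. So $\xi$ has mass zero, $\|\xi\|_1\le2^{1-\ell}$, and its first absolute moment is at most $C\ell$. Write $\xi=\xi^+-\xi^-$ and define the probability measures
$$
\nu_0=\frac{\mu_0+\xi^-}{1+\|\xi\|_1/2},\qquad\nu_1=\frac{\mu_1+\xi^+}{1+\|\xi\|_1/2}.
$$
They have the first two properties. Their difference contains only products with at least $\ell/2$ factors $\sigma_i$. For $p$ below a constant $p_0$ we have $\gamma\le e^{-c'/p}$, and so $\|T\nu_0-T\nu_1\|_1\le2\gamma^{\ell/2}\le2e^{-c'\ell/(2p)}$.

For $p_0\le p\le1/2$, take $\nu_x=\mu_x$ instead. Either state of a switch gives the empty subsample with probability at least $2^{-C_0}$. Hence $\|T\mu_0-T\mu_1\|_1\le2(1-2^{-C_0})^\ell$, which is enough in this range.
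\end{proof}

\begin{proof}{Lemma~\ref{lem::rank}}
\emph{A hidden linear map.} Let $\F$ be the field with $q$ elements and let $N=q/4$. Let $\mathcal P_N$ be the polynomials over $\F$ of degree below $N$. Under hypothesis $\theta\in\{0,1\}$, take
$$
w(z)=\theta z^{2N}+w_0(z),\qquad w_0\text{ uniform in }\mathcal P_N.
$$
As in Shamir's secret sharing \cite{shamir}, the values of $w$ at any $N$ points are independent and uniform under both hypotheses. Consider the $v\in\mathcal P_N$ for which $wv$ agrees on $\F$ with an element of $\mathcal P_{2N}$. If $\theta=0$, every $v$ qualifies. If $\theta=1$, only $v=0$ does, since otherwise $2N\le\deg(wv)<q$. So these $v$ form a space of dimension $(1-\theta)Nj$ over $\Z/2$.

\emph{A shallow circuit.} A gate replaces a bit $y$ by $y+xy'$, where $y'$ is another bit and $x\in\Z/2$ is a coefficient. A layer is a set of gates on disjoint pairs of bits. We use the additive Fourier transform of \cite{lch}, which we recall.

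Take subspaces $V_0\subset\cdots\subset V_j=\F$ over $\Z/2$ with $\dim V_i=i$. The polynomial $s_i(z)=\prod_{v\in V_i}(z-v)$ has degree $2^i$. It is constant on each coset of $V_i$, and by its degree it takes different values on different cosets. The products $\prod_{i<j}s_i^{e_i}$ with $e_i\in\{0,1\}$ have degrees $0,\ldots,q-1$. We use them, in this order, as a basis of $\mathcal P_q$.

Write $f=f_0+s_{j-1}f_1$ with $f_0,f_1\in\mathcal P_{q/2}$. On the two cosets of $V_{j-1}$, $f$ equals $f_0+\lambda f_1$ and $f_0+\lambda'f_1$, where $\lambda\ne\lambda'$. The coefficients of these two polynomials come from those of $f$ by invertible $2\times2$ matrices acting on disjoint pairs. Repeating this on each coset evaluates $f$ on $\F$ in $j$ stages. By Gaussian elimination, an invertible map on $2j$ bits is a product of $O(j^2)$ gates. So evaluation and its inverse each take $O(j^3)$ layers.

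Our circuit acts on two registers $y,y'\in\F^q$, that is, on $2qj$ bits. It evaluates $y$, then adds $w(z)y_z$ to $y'_z$ for every $z\in\F$, and then applies inverse evaluation to $y'$. The middle step takes $j^2$ layers. Its $qj^2$ coefficients $x_i$ are the entries of the binary matrices of multiplication by the $w(z)$. Let $\pi_\theta$ be their law. Each depends on a single value of $w$, which proves (b).

Now require all inputs to vanish except the first $N$ coordinates of $y$. Also require the last $2N$ coordinates of the output $y'$ to vanish. By the first paragraph, the solutions have dimension $(1-\theta)Nj$.

\emph{A local matrix.} Place the bits on the grid $\{1,\ldots,L\}^{d-1}$, with zero inputs at unused positions. Any permutation of this grid can be carried out in $O(L)$ rounds of disjoint swaps of neighbors \cite{acg}. A swap is three gates. Before each layer, permute the bits so that each of its pairs is consecutive along a Hamiltonian path of the grid. Then replace each layer of the middle step by $L$ copies, where copy $l$ has coefficients $x_{il}$. Together these copies act as the original layer with $x_i=\sum_lx_{il}$. The new circuit has $D=O(Lj^3)$ layers, and each gate joins two neighbors.

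Let $\Lambda=\{1,\ldots,L\}^{d-1}\times\{0,\ldots,D+1\}$. For $t\le D$, column $(a,t)$ stands for the bit at position $a$ after $t$ layers. For $1\le t\le D$, row $(a,t)$ is the equation that gives this bit from the bits at time $t-1$. The rows at times $0$ and $D+1$ impose the input and output conditions. Unused rows and columns are zero. This matrix satisfies (a). Its nullity is a constant plus $(1-\theta)Nj$, which proves (c).
\end{proof}

\begin{proof}{Lemma~\ref{lem::geom}}
(i) We use a geometric form of the comparison between one cycle and two cycles in \cite{kw}. In $\Z^3$, a switch joins $(0,0,0),(0,1,0)$ to $(3,0,0),(3,1,0)$. In state $0$ it uses two straight segments. In state $1$ it uses the disjoint lattice paths
\begin{align*}
&(0,0,0),(1,0,0),(1,0,1),(1,1,1),(2,1,1),(2,1,0),(3,1,0),\\
&(0,1,0),(1,1,0),(1,1,-1),(1,0,-1),(2,0,-1),(2,0,0),(3,0,0).
\end{align*}
Put $\ell$ switches in a row. For $y=0,1$, close up along $(3\ell,y,0),(3\ell,y,-2),(0,y,-2),(0,y,0)$. If the states have even sum, we get two closed curves at distance exactly $1$. Otherwise we get one closed curve.

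For $k=0$, take the points of $(\frac14\Z)^3$ on the curves. This displays the number of curves minus one.

For $k=d-1$, enlarge the curves by a factor $10$ and view them in $\R^d$. Let $f$ be the distance to them. Fix a box $\Pi$ with integer corners and volume $O(\ell)$ that contains $\{f\le10\}$ in all states. Take $\varrho=1/200$ and a fixed refinement of $\Z^d$ whose cells have diameter at most $\varrho$. Let $\cZ$ be its points in $\Pi$ with $f\ge1/2$. Each site depends on at most one switch.

A point of $\Pi$ with $f\ge1/2+\varrho$ lies in $\cZ^\varrho$. Within distance $3$ of any other point of $\Pi$, the curves lie in a two-dimensional plane. Moving a distance $t\le1$ perpendicularly away from this plane raises $f^2$ by at least $t^2$. So such a point is within
$$
\sqrt{(1/2+\varrho)^2-f^2}+\varrho
$$
of $\cZ$. It follows that $\Pi\subset\cZ^{5/8}$ and $\Pi\setminus\cZ^{1/4}\subset\{f<1/2-4\varrho\}$. The last set misses $\cZ^{4\varrho}$ and has one component per curve. These components are separated from each other and from infinity by $\{f=1\}\subset\cZ^\varrho$. The curves miss $\cZ^s$ for $s<1/2$. A point outside $\Pi$ can move to infinity without getting closer to $\cZ$.

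By Alexander duality, in degree $d-1$,
\begin{equation}
\beta^{r,s}=\#\{\text{bounded components of }\R^d\setminus\cZ^r\text{ that are not contained in }\cZ^s\}.
\label{eq::alex}
\end{equation}
Thus $\cZ$ displays the number of curves.

(ii) Sparse matrices were encoded in homology by Edelsbrunner and Parsa \cite{ep}. We need an encoding of bounded geometry in $\R^d$, and we use linking numbers.

\emph{The cycles.} In the interior of the unit cube, take a round sphere $S$ of dimension $d-k-1$. Take also a small $k$-sphere $\Sigma_*$ that bounds a disc missing $S$. For each $e\in\{-1,0,1\}^d$, take a $k$-sphere $\Sigma_e$ that bounds a small disc normal to $S$ and centered on it. Choose all these spheres disjoint. Join $\Sigma_*$ to $\Sigma_e+e$ by a smooth arc, normal to both at its ends.

All the spheres have dimension at most $d-2$, and $d\ge3$. After a small perturbation, the images of the arcs in $\R^d/\Z^d$ are therefore embedded and disjoint, and meet the spheres only at their own endpoints. So the union of $\Sigma_*$, the arcs and the $\Sigma_e+e$ is disjoint from its nonzero integer translates and from all translates of $S$.

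For $E\subset\{-1,0,1\}^d$, let $\Sigma(E)$ be the connected sum of $\Sigma_*$ and the $\Sigma_e+e$, $e\in E$, along very thin tubes around the arcs. It is a smooth closed connected $k$-manifold. Its mod $2$ linking number with $S+a$ is $1$ exactly when $a\in E$. The manifolds $\Sigma(E)+b$ and $\Sigma(E')+b'$ are disjoint whenever $b\ne b'$. For column $b$ of $A$, put
$$
\Sigma^{(b)}=\Sigma(\{e:A_{b+e,b}=1\})+b.
$$
The linking numbers of $\Sigma^{(b)}$ with the translates of $S$ are the entries of this column.

\emph{The sites.} Enlarge the whole periodic picture by a constant factor. We may then assume that the $1$-neighborhood of each copy of $S$ is tubular, lies inside its cell, and misses all translates of all $\Sigma(E)$. Call the open $1/2$-neighborhoods of the copies of $S$ \emph{tunnels}. Let $\Pi$ be a rectangular union of $O(|\Lambda|)$ cells that contains every possible $\Sigma^{(b)}$. Let $W$ be $\Pi$ with the tunnels removed.

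Choose a periodic discrete set outside the tunnels that is $1/8$-dense in their complement and avoids all translates of all $\Sigma(E)$. Its points in $\Pi^1$ are the sites that are always occupied. Up to translation there are finitely many objects. So we can fix $\varrho\le1/200$ such that the $4\varrho$-neighborhoods of these sites and of the $\Sigma^{(b)}$ are always disjoint and tubular. Finally, fix a finite $\varrho$-dense subset of each $\Sigma(E)$, and occupy its translate in $\Sigma^{(b)}$. A column containing a variable has two possible forms and gives one switch. There are $O(|\Lambda|)$ sites.

\emph{The diagram.} Let $\cZ$ be a clean configuration, $r\in[\varrho,4\varrho]$ and $s\ge1/4$. The set $\cZ^r$ is a disjoint union of balls and of one piece for each column $b$. This piece contains $\Sigma^{(b)}$ and lies in its tubular $r$-neighborhood, which lies in $\cZ^s$. Since $k\ge1$, the image of $H_k(\cZ^r)$ in $H_k(\cZ^s)$ is spanned by the classes $[\Sigma^{(b)}]$.

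Let $W'$ be the complement in $\R^d$ of the copies of $S$ in $\Pi$. For $1/4\le s<1/2$ we have $W\subset\cZ^s\subset W'$. Also $W$ is a deformation retract of $W'$. Hence $H_k(W)\to H_k(\cZ^s)$ is injective. By Alexander duality, a class in $H_k(W')$ is determined by its linking numbers with the copies of $S$. So the classes $[\Sigma^{(b)}]$ span a space of dimension $\rank A$. At $s=5/8$ they all vanish, because $\cZ^{5/8}$ contains the convex set $\Pi$.
\end{proof}

\begin{proof}{Theorem~\ref{thm::main}, upper bounds}
If $u<64$, use $\hat\Phi=0$ and Lemma~\ref{lem::cut}(i). Otherwise let $K=\lfloor u/64\rfloor$.

\emph{Components.} This step does not use (A). Fix $r\in(0,1)$. Let $h(U,\cC)=1$ if $1\le|\cC|\le K$, the set $\cC^r$ is connected and $U=\cC^{2r}$. Let $h=0$ otherwise. Then $H(\cX)$ counts the components of $\cX^r$ with at most $K$ points. It differs from the number $\beta(r)$ of all components by at most $m/K$.

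Points in different components are more than $2r$ apart. By comparing volumes, at most $3^d$ components have a point within $2r$ of a given $v$. So $H$ is $(K,3^d)$-local, and Lemma~\ref{lem::extra} gives an estimate with $\E|\hat\beta(r)-\beta(r)|\le Cm/u$.

The function $\hat\beta$ is a step function. Let $\hat\Phi$ put minus its jump at $r$ on the point $(0,r)$. Integration by parts gives $\|\hat\Phi-\Phi_\cX\|\le\int_0^1|\hat\beta-\beta|\,dr$, and the bound follows.

\emph{Voids.} Under (A), the endpoints of bars that are below $1$ belong to a fixed finite set, since they are radii of smallest balls around lattice points. The multiplicity of each point of $\Omega$ is an alternating sum of at most four numbers $\beta^{r,s}$ with $r\le s<1$ in this set. So it is enough to estimate one such number.

We use \eqref{eq::alex}. Whether a set $V$ is counted there depends only on $\cZ\cap V^1$. For $1\le|\cC|\le K$, let $h(U,\cC)$ be the number of $V$ with $V^1=U$ that are counted for the cloud $\cC$.

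A lattice point $v$ belongs to $V^1$ for at most $C$ components $V$. Indeed, each of them meets the ball of radius $2$ around $v$. Up to translation, $\cZ^r$ has finitely many possible traces on this ball, and each leaves finitely many components. So $H$ is $(K,C)$-local. For the same reason, at most $Cm/K$ components have $|\cX\cap V^1|>K$. Lemma~\ref{lem::extra} now gives the error $Cm/u$.

\emph{Any degree.} We show that, whenever Lemma~\ref{lem::cut}(ii) applies, some estimator satisfies
\begin{equation}
\E\|\hat\Phi-\Phi_\cX\|\le C(1+C_*)\,m\,u^{-1/d},
\label{eq::upper}
\end{equation}
with $C$ independent of $\delta$. We use a randomly shifted dyadic decomposition, as in \cite{arora}. Let $L_0$ be the largest power of $2$ with $L_0^d\le K$. Tile $\R^d$ by cubes of side $L_0$ with a uniform random shift. Bisect them repeatedly, down to side $1$. For each cube put
$$
\Psi_Q=\Phi_Q-\sum_{Q'\text{ a child of }Q}\Phi_{Q'}.
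$$
Call $Q$ \emph{light} if $N_Q\le K$ and \emph{heavy} otherwise. Let $\Psi$ be the sum of $\Psi_Q$ over light cubes. By telescoping,
$$
\Phi_\cX-\Psi=\Big(\Phi_\cX-\sum_{Q\text{ of side }L_0}\Phi_Q\Big)+\sum_{Q\text{ heavy}}\Psi_Q.
$$

To bound the first term, cut a large box into the cubes of side $L_0$, one coordinate at a time. A point is within distance $1$ of a wall with probability at most $C/L_0$, and it is never that close to more than $C$ walls. By Lemma~\ref{lem::cut}(ii), the expected norm is at most $CC_*m/L_0$.

For the second term, consider the cubes of side $L$. At most $Cm/K$ of them are heavy. If $L=1$, each contributes at most $C$ by Lemma~\ref{lem::cut}(i). If $L\ge2$, each is bisected by $2^d-1$ walls of volume at most $L^{d-1}$. The sum of $N_\Gamma$ over the walls of all cubes of side $L$, heavy or not, has mean at most $Cm/L$. By Lemma~\ref{lem::cut}(ii) and the Cauchy--Schwarz inequality, the expected contribution is at most
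$$
CC_*\Big(\frac mK\cdot L^{d-1}\cdot\frac mL\Big)^{1/2}=CC_*\,m\Big(\frac{L^{d-2}}K\Big)^{1/2}.
$$
Since $d\ge3$, the sum over dyadic $L\le L_0$ is geometric. Thus $\E\|\Phi_\cX-\Psi\|\le C(1+C_*)mK^{-1/d}$.

It remains to estimate $\Psi$ for a given shift. Children of light cubes are light, so $\Psi$ is the sum of $\Phi_Q$ over the maximal light cubes. It is a positive measure with $\Psi(\Omega)\le Cm$. Split $\Omega$ into at most $K^2$ pixels of side $1/K$, and move the mass of each pixel to one of its points. This costs at most $Cm/K$.

The mass of a pixel is a $(K,CK)$-local statistic with regions $U=Q^1$. Indeed, a point lies in at most $C$ regions for each side length $L$, and each contributes at most $CL^d$. Estimate every pixel by \eqref{eq::est}. The total error is at most $CK^3me^{-u/25}$, which proves \eqref{eq::upper}.
\end{proof}

\begin{proof}{Theorem~\ref{thm::main}, lower bounds}
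\emph{A test function.} Let $I=[0,\varrho]\times[1/2,5/8]$ and
$$
\varphi=\min\big\{\varrho,\ (2\varrho-\mathrm{dist}_\infty(\cdot,I))_+\big\}.
$$
This is a test function. If $\cZ$ displays $g$, its diagram has $g$ points in $I$, and every other point is at distance at least $3\varrho$ from $I$. Round all sites to $\delta\Z^d$. For $\delta\le\delta_0(d)$ this moves them by at most $\varrho$. By stability, the rounded cloud has $\int\varphi\,d\Phi=\varrho g$. Its subsample is a function of the subsampled multiplicities, so rounding does not increase total variation distances.

\emph{Reduction to one block.} Suppose that $\Pi_0,\Pi_1$ are laws on configurations on at most $M\le(\log m)^2$ sites, each with at most $C_1M$ points on average. Suppose that the means of $\int\varphi\,d\Phi$ under them differ by $\Delta\ge c$, and that $\|T\Pi_0-T\Pi_1\|_1\le2m^{-2}$. We claim that, for large $m$,
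\begin{equation}
R^\delta_k(m,p)\ge c\Delta/M.
\label{eq::test}
\end{equation}

Place $J=\lfloor m/(100C_1M)\rfloor$ independent blocks with law $\Pi_\theta$ at mutual distances above $2$, using lattice translations. Their diagrams add. By Markov's inequality, the cloud has at most $m$ points with probability at least $0.99$. A diagram depends only on the distinct points, so each block contributes at most $CM$ to $\int\varphi\,d\Phi$. The total has standard deviation at most $CM\sqrt J=o(J\Delta)$. It is therefore within $J\Delta/8$ of its mean with probability at least $0.99$.

Suppose an estimator had expected loss below $J\Delta/100$ on all lattice clouds of at most $m$ points. Comparing $\int\varphi\,d\hat\Phi$ with the midpoint of the two means would identify $\theta$ with error probability at most $0.06$. But the two laws of the subsample are at total variation distance at most $J/m^2\le1/m$. This contradiction proves \eqref{eq::test}.

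\emph{Components and voids.} Use Lemma~\ref{lem::geom}(i) with $\ell=\lceil C_2u\rceil$, and draw the switches from the laws $\nu_\theta$ of Lemma~\ref{lem::parity}. For a large constant $C_2$ we have $e^{-c\ell/p}\le m^{-2}$ and $\Delta\ge\varrho-C\ell2^{-\ell}\ge\varrho/2$. We may take $M=C\ell$, so \eqref{eq::test} gives $c/u$.

\emph{Intermediate degrees.} Apply Lemma~\ref{lem::geom}(ii) to the matrix of Lemma~\ref{lem::rank}, and take $M=CL^dj^3$. The switches form $qj^2$ groups of size $L$, one for each $i$. Let $\nu_0^i,\nu_1^i$ be the laws of Lemma~\ref{lem::parity} for group $i$. To draw from $\Pi_\theta$, first draw $x$ from $\pi_\theta$. Then draw the groups independently from the laws $\nu^i_{x_i}$.

With probability at least $1-qj^22^{-L}$, all groups are clean and have the prescribed sums. By Lemma~\ref{lem::rank}(c), for $j$ at least a constant $j_0$,
$$
\Delta\ge\varrho qj/4-CMqj^22^{-L}\ge cL^{d-1}.
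$$

Given $x$, the subsample of the switches has law
$$
\bigotimes_i\big(T\nu^i_0+x_i(T\nu^i_1-T\nu^i_0)\big),
$$
where we view $x_i$ as the real number $0$ or $1$. Expand this as a polynomial in $x$. By Lemma~\ref{lem::rank}(b), the monomials of degree at most $q/4$ have equal means under $\pi_0$ and $\pi_1$. Since $qj^2$ is at most a fixed power of $L$, after enlarging $j_0$ we get
$$
\|T\Pi_0-T\Pi_1\|_1\le\sum_{l>q/4}\big(2qj^2e^{-cL/p}\big)^l\le e^{-c'qL/p}.
$$

Take the smallest $j\ge j_0$ with $c'qL\ge2u$. The last bound is then at most $m^{-2}$. By minimality, $qL\le Cu$. Hence $j\le C\log u$ and $L^d\le CqjL\le Cu\log u$. In particular, $M\le Cu\log^4u\le(\log m)^2$ for large $m$. Now \eqref{eq::test} gives
$$
R_k^\delta(m,p)\ge\frac{c}{Lj^3}\ge\frac{c}{u^{1/d}\log^4u}.
$$
\end{proof}

\begin{proof}{Theorem~\ref{thm::all}}
The lower bounds follow from $R_k\ge R_k^{\delta_0}$. The upper bound for components did not use (A). When $d=3$, \eqref{eq::upper} holds for all clouds with $C_*=C$.

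In general, round the cloud to $\delta\Z^d$. By stability and Lemma~\ref{lem::cut}(i), this changes $\Phi_\cX$ by at most $C\delta m$ in norm. The rounded subsample is a subsample of the rounded cloud. So \eqref{eq::upper} gives
$$
R_k(m,p)\le C\big(\delta+\delta^{-d^2}u^{-1/d}\big),
$$
with $C$ independent of $\delta$. Take $\delta=u^{-1/(d^3+d)}$.
\end{proof}

\begin{proof}{Theorem~\ref{thm::iid}}
\emph{Upper bound.} Put $p=n/(2m)$ and draw $N\sim{\sf Binomial}(m,p)$. A set of $N$ independent draws from $P$ has the law of a subsample of $\cX$. If $N\le n$, apply our estimator to the first $N$ observations. Otherwise return $0$. The second case has probability at most $e^{-cn}$, which is negligible.

By \eqref{eq::F} at $x=1$ and the Efron--Stein inequality, each local statistic satisfies $\E|H(\cX)-\E H(\cX)|\le CB\sqrt m$. So Lemma~\ref{lem::extra} holds, up to a constant, with $\E H(\cX)$ as the target. By Jensen's inequality, the errors from replacing $\Phi_\cX$ by local statistics also bound the errors between their means. The upper bounds of Theorems~\ref{thm::main} and~\ref{thm::all} therefore carry over.

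\emph{Lower bound.} Let $t=3\log u+C_3$, $m_1=\lfloor m/(2t)\rfloor$ and $p_1=2n/m_1$. Since $u\le\log m$, the condition on $n$ gives $p_1\le1/2$. Also $2\le p_1\log m_1\le5tu$ for large $m$.

Take a lattice cloud $\cZ$ with at most $m_1$ points. Add $m_1$ copies of the origin to get $\cZ'$, and let $P$ be uniform on $\cZ'$, with multiplicity. Adding one lattice point adds at most $C$ simplices to the \v Cech complex at radii below $1$. By \eqref{eq::morph}, it changes the diagram by at most $C$ in norm. A sample of size $m$ from $P$ misses a given point with probability at most $e^{-t}$. Hence
$$
\|\kappa_{P,m}-\Phi_\cZ\|\le C(1+m_1e^{-t}).
$$

Since $1-e^{-p_1}\le p_1$, a subsample of $\cZ$ with probability $p_1$ lets us simulate an independent ${\sf Poisson}(p_1)$ number of copies of each point of $\cZ'$. In random order these are independent draws from $P$. Their number is Poisson with mean at least $2n$, so there are at least $n$ except with probability $e^{-cn}$. Applying any estimator of $\kappa_{P,m}$ to the first $n$, and returning $0$ if there are too few, shows that
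$$
m_1R_k^\delta(m_1,p_1)\le m\bar R_k^\delta(m,n)+C(1+m_1e^{-t}+m_1e^{-cn}).
$$
If $C_3$ and $m$ are large, the last term is at most half of the lower bound that Theorem~\ref{thm::main} gives for the left side. Since $t\le C\log u$, we obtain $\bar R_k^\delta(m,n)\ge cu^{-\alpha_k}/\log^6u$.
\end{proof}

\end{document}
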